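# A Note on the Price of Dropping Laminarity in Robust Combinatorial Optimization with Generalized Interval Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized interval uncertainty bounds the total deviation of the weights on each of $m$ subsets of items. Yaman showed that $2^m$ nominal problems solve the robust problem when the subsets form a laminar family. We determine what replaces $2^m$ when the subsets may cross. An exact algorithm that accesses the feasible set only through nominal problems needs $2^{m^2-m\log m+O(m)}$ of them in the worst case, and this many suffice. The robust shortest path and spanning tree problems are therefore solvable in time $2^{m^2}$ times a polynomial. We prove that, under the Strong Exponential Time Hypothesis, this factor cannot be improved to $2^{(1-\varepsilon)m^2}$, even on series-parallel multigraphs. When the subsets come from a fixed number $p\ge3$ of partitions, the corresponding tight bound in both settings is $m^{(p-1+o(1))m}$.

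**Keywords** robust combinatorial optimization, budgeted uncertainty, oracle complexity, fine-grained complexity.

## 1 Introduction

Let $N=\{1,\dots,n\}$ be a set of items and $X\subseteq\{0,1\}^n$ a nonempty set of feasible solutions. A *nominal problem* asks for a minimizer of $cx$ over $X$ for a given weight vector $c$. If $c$ is only known to lie in a set $U$, the robust problem is

$$RCO(U)\qquad \min_{x\in X}F(x),\qquad\text{where } F(x)=\max_{c\in U}cx.$$

We study the set $U_{G-dev}$ of Yaman [14]. Its data are intervals $[l_i,u_i]$ for $i\in N$ and, for $k\in K=\{1,\dots,m\}$, sets $N_k\subseteq N$ with bounds $0\le\lambda_k\le\Lambda_k$. It consists of all vectors $c=l+\delta$ with

$$0\le\delta_i\le u_i-l_i\quad(i\in N),\qquad \lambda_k\le\sum_{i\in N_k}\delta_i\le\Lambda_k\quad(k\in K).$$

We assume that it is nonempty.

Goerigk and Lendl [7] solve the robust problem with $2^m$ nominal problems when $\lambda=0$ and the sets partition $N$. They point out that their positive results do not carry over directly to overlapping sets. Yaman obtains the same count for every laminar family, that is, whenever any two sets are disjoint or nested.

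Natural families are often not laminar. One of the applications in [14] groups products by color, model and year of release. A bound for each color, each model and each year gives three partitions that cross one another. The following example shows what crossing changes.

▶ **Example.** Take three items with intervals $[0,1]$ and the sets $\{1,2\}$, $\{2,3\}$, $\{1,3\}$, each with $\lambda_k=0$ and $\Lambda_k=1$. The solution containing all three items has worst-case weight $3/2$. The only optimal dual prices for the three sets are $(\frac12,\frac12,\frac12)$, whereas the laminar proof rests on integral prices. Lemma 5 below shows that such a price vector has an unavoidable cost: for three arbitrary sets and $\lambda=0$, the worst-case number of nominal problems is nine, not eight.

We ask how this cost grows with $m$, and whether an algorithm tailored to a specific feasible set can escape it.

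An *oracle algorithm* is given the uncertainty set and must return an optimal robust solution for every $X$. It learns about $X$ only by submitting vectors $c\in\mathbb R^n$ and receiving some optimal nominal solution. It may choose these vectors adaptively, and its other computations are free. We call an instance *plain* if $\lambda=0$ and all intervals are $[0,1]$. Logarithms are in base 2.

▶ **Theorem 1.** *For arbitrary families of $m$ sets, the least worst-case number of nominal problems with which an oracle algorithm can solve $RCO(U_{G-dev})$ is $2^{m^2-m\log m+O(m)}$. The lower bound holds for plain instances, and also for randomized algorithms with success probability $2/3$.*

Our main result shows that the exponent $m^2$, including its constant, persists for explicit problems. The Strong Exponential Time Hypothesis (SETH) [8] states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT with $\nu$ variables cannot be solved in time $O(2^{(1-\varepsilon)\nu})$. We write $|I|$ for the encoding length of an instance.

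▶ **Theorem 2.** *The shortest path and spanning tree versions of $RCO(U_{G-dev})$ with $l\ge0$ can be solved in time $2^{m^2}|I|^{O(1)}$. Under SETH, neither can be solved in time $2^{(1-\varepsilon)m^2}|I|^{O(1)}$ for any $\varepsilon>0$, even for plain instances on series-parallel multigraphs.*

▶ **Theorem 3.** *Fix $p\ge3$. If every item lies in at most $p$ sets, then $(2e)^m m^{(p-1)m}$ nominal problems suffice. For plain instances whose family is a union of $p$ partitions of $N$:*

1. *every oracle algorithm needs $m^{(p-1-o(1))m}$ nominal problems in the worst case;*
2. *under SETH, neither problem of Theorem 2 can be solved in time $m^{(p-1-\varepsilon)m}|I|^{O(1)}$ for any $\varepsilon>0$, even on series-parallel multigraphs.*

For three attributes such as color, model and year, the worst case is thus $m^{(2+o(1))m}$.

Section 2 discusses earlier work and derives the upper bounds. Sections 3 to 5 prove the three theorems, and Section 6 lists some remaining questions.

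## 2 Related results and a dual formulation

Bertsimas and Sim [2] reduce the robust problem with one cardinality budget to $n+1$ nominal problems. Poss [13] obtains a polynomial number for any fixed number of knapsack constraints. These results and those of [7, 14] all enumerate candidate values of the dual variables. Our upper bounds are a routine use of the same idea. The contribution of this note lies in the matching lower bounds.

Algorithms that access $X$ through a nominal solver are studied by Bettiol et al. [3], and Buchheim [4] shows that oracle-polynomial algorithms do not exist for robust problems in general. For min-max-min problems, the preprint [16] gives a lower bound on the size of a fixed list of dual candidates. Our adversary argument uses the midpoint idea behind the hiding sets of Kaibel and Weltge [10].

Lower bounds of the form $2^{\Omega(k^2)}$ under the Exponential Time Hypothesis are known for some graph parameters $k$, such as rank-width [1], but they leave the constant in the exponent open. To obtain the constant, we adapt the coin-weighing argument of Erdős and Rényi [6]. Coin weighing has been used in a different way, to compress the constraints of integer programs, by Knop et al. [11]. We are not aware of a published lower bound for $RCO(U_{G-dev})$ that is superexponential in $m$.

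The *type* of item $i$ is the row vector $a^i\in\{0,1\}^m$ with $a^i_k=1$ if and only if $i\in N_k$. A *type set* is a set $A\subseteq\{0,1\}^m\setminus\{0\}$ that contains all unit vectors. An instance is *over $A$* if all its items have types in $A\cup\{0\}$. Let $V(A)$ be the set of points $y\in[0,1]^m$ that are the unique solution of some subsystem of

$$ay=1\quad(a\in A),\qquad y_k=0\quad(k\in K).$$

We write $t^+=\max\{t,0\}$.

▶ **Lemma 4.** *An instance over $A$ can be solved with $2^m\binom{|A|}{m}$ nominal problems, each with weights between $l$ and $u$. If $\lambda=0$, then*

$$F(x)=\min_{y\in[0,1]^m}\Big\{\Lambda y+\sum_{i\in N}\big(l_i+(u_i-l_i)(1-a^iy)^+\big)x_i\Big\},\tag{1}$$

*the minimum is attained in $V(A)$, and $|V(A)|$ nominal problems suffice.*

**Proof.** Linear programming duality gives $F(x)=\min_{y\in\mathbb R^m}G(x,y)$, where

$$G(x,y)=lx+\sum_{k\in K}\big(\Lambda_ky_k^+-\lambda_k(-y_k)^+\big)+\sum_{i\in N}(u_i-l_i)(x_i-a^iy)^+.$$

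The hyperplanes $ay=0$ and $ay=1$, for $a\in A$, cut $\mathbb R^m$ into polyhedra on which $G(x,\cdot)$ is affine. Each polyhedron lies in an orthant and is therefore pointed. Hence the minimum is attained at a vertex. A vertex is determined by $m$ members of $A$ and a binary right-hand side, so there are at most $2^m\binom{|A|}{m}$ of them.

For fixed $y$ and binary $x$, the value $G(x,y)$ is a constant plus $\sum_i c_ix_i$, with $c_i=l_i+(u_i-l_i)\min\{1,(1-a^iy)^+\}$. We solve this nominal problem for every vertex and keep the pair $(x,y)$ with the smallest $G(x,y)$.

If $\lambda=0$, the lower bounds are redundant and we may take $y\ge0$. Lowering a coordinate $y_k>1$ to $1$ does not increase $G$. This gives (1). The hyperplanes $ay=1$ cut the cube into polytopes whose vertices lie in $V(A)$, which proves the remaining claims. ◀

## 3 Proof of Theorem 1

We first show that the second count in Lemma 4 is exact.

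▶ **Lemma 5.** *For every type set $A$ there is a plain uncertainty set over $A$, with $O(m|A|^2)$ items, on which every deterministic oracle algorithm needs $|V(A)|$ nominal problems for some $X$. A randomized algorithm with success probability $2/3$ needs at least $|V(A)|/3$ in expectation.*

**Proof.** Let $\Gamma=|A|+1$ and $R=(m+1)\Gamma$. For $v\in V(A)$, let $A_v=\{a\in A:av=1\}$ and

$$P_v(y)=\sum_{a\in A_v}|1-ay|+\sum_{k:v_k=0}y_k.$$

On $[0,1]^m$, this function is nonnegative and vanishes only at $v$. Let $g_k$ be $\sum_{a\in A_v}a_k$, increased by one if $v_k=0$. Then $g_k\le\Gamma$. From $|1-ay|=2(1-ay)^++ay-1$ we get

$$R+P_v(y)=\Gamma\sum_ky_k+2\sum_{a\in A_v}(1-ay)^++\sum_k(\Gamma-g_k)(1-y_k)+\Big(R-|A_v|-\sum_k(\Gamma-g_k)\Big).$$

Since $A$ contains the unit vectors, there are integers $t^v_a\in[0,R]$ such that, on the cube,

$$R+P_v(y)=\Gamma\sum_ky_k+\sum_{a\in A\cup\{0\}}t_a^v(1-ay)^+.\tag{2}$$

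Take $2R$ items of each type in $A\cup\{0\}$ and let $\Lambda_k=2\Gamma$ for all $k$. Let $x^v$ select the first $2t^v_a$ items of each type $a$. By (1) and (2), $F(x^v)=2R$. Define

$$X_0=\{x\in\{0,1\}^n:F(x)>2R\},\qquad X_v=X_0\cup\{x^v\}.$$

Let $v\ne v'$. Within each type, the selections of $x^v$ and $x^{v'}$ are nested and differ in an even number of items. Splitting these items equally gives binary vectors $x',x''$ with $x'+x''=x^v+x^{v'}$, each containing $t^v_a+t^{v'}_a$ items of type $a$. Thus

$$F(x')=F(x'')=2R+\min_{y\in[0,1]^m}\big(P_v(y)+P_{v'}(y)\big)>2R,$$

so $x',x''\in X_0$. As $\{0,1\}^m\subseteq V(A)$, this also shows that $X_0\neq\emptyset$.

Say that $c$ *reveals* $v$ if $cx^v<\min_{x\in X_0}cx$. No $c$ reveals two points, because $cx^v+cx^{v'}=cx'+cx''$. Fix an oracle for $X_0$, and let the oracle for $X_v$ give the same answer to every $c$ that does not reveal $v$.

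The only correct output on $X_v$ is $x^v$, which is infeasible for $X_0$. The run of a deterministic algorithm on $X_0$ must therefore reveal every $v$, and this takes $|V(A)|$ nominal problems. For a randomized algorithm, use the same random bits on $X_0$ and $X_v$. The outputs differ with probability at least $1/3$, so the run on $X_0$ reveals $v$ with at least this probability. Summing over $v$ completes the proof. ◀

For $m=3$, the only nonsingular binary matrices with determinant other than $\pm1$ are those with rows $110$, $011$, $101$. With all types allowed, $V(A)$ therefore consists of the eight binary points and $(\frac12,\frac12,\frac12)$, as claimed in the example.

For large $m$ we count threshold functions. These are the functions $f:\{0,1\}^s\to\{0,1\}$ for which there are $z\in\mathbb R^s$ and $\theta\in\mathbb R$ with $f(a)=1$ exactly when $az\ge\theta$. Sharpening a result of Zuev [15], Kahn, Komlós and Szemerédi [9, Section 4] proved that their number is

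$$\tau(s)=2^{s^2-s\log s+O(s)}.\tag{3}$$

▶ **Lemma 6.** *If $m\ge2$ and $A=\{0,1\}^m\setminus\{0\}$, then $|V(A)|\ge2^{1-m}\tau(m-1)-1$.*

**Proof.** Complementing variables makes the weights of any threshold function nonnegative. So at least $2^{1-m}\tau(m-1)$ threshold functions of $m-1$ variables have a representation with $z\ge0$. Let $f$ be one of them other than the constant $1$. Then $\theta>0$. After scaling to $\theta=1$ and truncating the weights at $1$, we may assume that $z\in[0,1]^{m-1}$. Hence the polytope

$$\big\{(z,\eta)\in[0,1]^m:\ az\ge1\text{ if }f(a)=1,\ \ az+\eta\le1\text{ if }f(a)=0\big\}$$

has a point, and thus a vertex, with $\eta>0$. This vertex lies in $V(A)$ and determines $f$. ◀

**Proof of Theorem 1.** Lemma 4 gives the upper bound $2^m\binom{2^m-1}{m}\le2^{m^2+m}/m!$. Lemmas 5 and 6, together with (3), give the lower bound. ◀

## 4 Proof of Theorem 2

We store a truth assignment of almost $m^2$ variables in the $m$ dual prices, in such a way that a graph can check it. The first lemma describes what a graph can check.

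A *disjunctive program* over a type set $A$ consists of a set $E\subseteq A$, a row vector $\beta\in\mathbb Z^m_{\ge0}$ and a list of disjunctions. Let

$$Y=\{y\in[0,1]^m:ay=1\text{ for all }a\in E\}.$$

A *disjunction* is a nonempty list of conditions, and it holds if at least one of them holds. A *condition* is either

- a single inequality $ay\ge1$ with $a\in A$, or
- a pair of inequalities $ay\ge1$ and $a'y\ge1$, where $a,a'\in A$ and $(a+a')y=2$ for all $y\in Y$.

The task is to minimize $\beta y$ over the points of $Y$ at which all disjunctions hold.

▶ **Lemma 7.** *A disjunctive program over $A$ can be solved by polynomial-time computation and the solution of one plain robust shortest path instance over $A$ on a series-parallel multigraph. The same holds with spanning trees in place of shortest paths.*

**Proof.** We join the following blocks in series. For each $a\in E$, take a path of two edges of type $a$. For each disjunction, take one path per condition and join these paths in parallel. The path of a condition has one edge of type $a$ for each of its inequalities $ay\ge1$. The edges are the items, and all intervals are $[0,1]$. With $B=\sum_k\beta_k$ and $M=(B+1)\,m!$, set

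$$\Lambda=\frac{\beta}{M}+\sum_{a\in E}a.$$

Give each edge of type $a$ the weight $(1-ay)^+$. Let $\gamma_j(y)$ be the weight of a shortest path through the block of disjunction $j$, or of a minimum spanning tree of that block. We have $ay+2(1-ay)^+=1+|1-ay|$. By Lemma 4, the robust optimum is therefore the minimum of

$$H(y)=|E|+\frac{\beta y}{M}+\sum_{a\in E}|1-ay|+\sum_j\gamma_j(y)$$

over the cube, and this minimum is attained in $V(A)$.

Suppose that $y$ is feasible for the program. Then the block of each disjunction has a path of weight zero between its terminals. Each inner node of the block is also incident to an edge of weight zero, because $(a+a')y=2$ forces $ay\ge1$ or $a'y\ge1$. So $\gamma_j(y)=0$ for both problems, and

$$H(y)=|E|+\beta y/M\le|E|+B/M.$$

Suppose now that $y\in V(A)$ is infeasible. By Cramer's rule, its coordinates have a common denominator of at most $m!$. So every nonzero value $|1-ay|$ is at least $1/m!$. Either an equation of $E$ fails, or in some block every path between the terminals has an edge of positive weight. In both cases,

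$$H(y)\ge|E|+1/m!=|E|+(B+1)/M.$$

Consequently, the program is feasible if and only if $\min H\le|E|+B/M$, and its optimal value is then $M(\min H-|E|)$. ◀

The assignment will be written into an $r\times r$ sign matrix, and the prices will lie on one hyperplane for each row. To read the rows back, we need the prices to avoid the hyperplanes of all other possible rows. Avoidance of this kind underlies the work of Odlyzko [12] and Zuev [15], where the matrix is random. Here the matrix is dictated by a satisfying assignment. We show that $o(r)$ additional columns make up for this.

Let $q=\lceil8r/\log r\rceil$. When $W$ is the identity, the next lemma is the coin-weighing argument of [6].

▶ **Lemma 8.** *For all sufficiently large $r$ and every nonsingular $W\in\mathbb R^{r\times r}$, there is a matrix $T\in\{\pm1\}^{r\times q}$ such that $\alpha T\ne0$ for every row vector $\alpha\ne0$ with $\alpha W\in\{0,\pm1\}^r$.*

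**Proof.** There are fewer than $3^r$ such vectors $\alpha$. The vectors supported on a given set of $s$ coordinates are mapped injectively by $W$ onto a subspace of dimension $s$. A point of this subspace is determined by $s$ suitable coordinates, so the subspace contains at most $3^s$ points of $\{0,\pm1\}^r$. Hence at most $(3r)^s$ of our vectors have exactly $s$ nonzero entries.

Choose $T$ uniformly at random. By the Littlewood–Offord inequality of Erdős [5], a vector with $s$ nonzero entries is orthogonal to a random sign vector with probability at most

$$2^{-s}\binom{s}{\lfloor s/2\rfloor}\le\min\{1/2,\ s^{-1/2}\}.$$

We treat $s\le\sqrt r$ and $s>\sqrt r$ separately. The probability that $T$ fails is at most

$$\sqrt r\,(3r)^{\sqrt r}\,2^{-q}+3^r\,r^{-q/4}.$$

The first term tends to zero, and the second is at most $(3/4)^r$. ◀

We need a few more columns to make the prices positive. Let $\ell=\lceil\log(r+1)\rceil$ and

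$$\omega=(1,2,4,\dots,2^{\ell-2},\ r+1-2^{\ell-1}).$$

The entries of $\omega$ are positive, their sum is $r$, and every integer from $0$ to $r$ is the sum of some of them. For $w\in\{\pm1\}^r$, choose entries of $\omega$ whose sum is the number of negative entries of $w$. Let $\pi(w)\in\{\pm1\}^\ell$ be $+1$ exactly in the chosen positions. Then $\sum_h\pi(w)_h\omega_h=-\sum_iw_i$.

Given $T\in\{\pm1\}^{r\times q}$ with rows $T_1,\dots,T_r$, define

$$\sigma^{j,w}=\big(w,\ \pi(w),\ T_j,\ -T_j\big)\in\{\pm1\}^{r+\ell+2q}\qquad(1\le j\le r,\ w\in\{\pm1\}^r).$$

All these vectors are orthogonal to the positive vector $z^0=(\mathbf 1,\omega,\mathbf 1,\mathbf 1)$.

▶ **Lemma 9.** *Let $r$ be sufficiently large, and prescribe the off-diagonal entries of a matrix $W\in\{\pm1\}^{r\times r}$ with rows $W_1,\dots,W_r$. One can choose the diagonal of $W$, a matrix $T$, and a positive vector $z$ with coordinate sum $1$ such that, for all $j$ and $w$,*

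$$\sigma^{j,w}z=0\iff w=W_j.$$

**Proof.** Choose the diagonal entries in order. The $j$-th leading principal minor is an affine function of $W_{jj}$ whose slope is the previous minor. So we can keep all these minors nonzero, and $W$ is nonsingular. Take $T$ from Lemma 8 and let

$$L=\{z:\sigma^{i,W_i}z=0\text{ for }i=1,\dots,r\}.$$

Suppose that $\sigma^{j,w}$ is orthogonal to $L$ for some $w\ne W_j$. Then there is a vector $\alpha$ with

$$\tfrac12\big(\sigma^{j,w}-\sigma^{j,W_j}\big)=\sum_i\alpha_i\sigma^{i,W_i}.$$

The first group of coordinates gives $\alpha W=\frac12(w-W_j)\in\{0,\pm1\}^r\setminus\{0\}$, and the third gives $\alpha T=0$. This contradicts the choice of $T$.

Thus each equation $\sigma^{j,w}z=0$ with $w\ne W_j$ defines a proper subspace of $L$. The points outside these finitely many subspaces are dense in $L$. Since $z^0\in L$ is positive, one of these points is positive, and we scale it to have sum $1$. ◀

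**Proof of Theorem 2.** The algorithm of Lemma 4 examines at most $2^{m^2+m}/m!=O(2^{m^2})$ linear systems and spends polynomial time on each. This proves the upper bound.

For the lower bound, fix $\kappa$. Let $\varphi$ be a $\kappa$-CNF formula with $\nu$ variables, where $\nu$ is large, and without empty or repeated clauses. Let $r$ be the least integer with $r(r-1)\ge\nu$. Place the variables in distinct off-diagonal positions of an $r\times r$ matrix. Every sign matrix then defines an assignment, and each clause depends on at most $\kappa$ rows.

For each $T\in\{\pm1\}^{r\times q}$ we build a disjunctive program in dimension $m=r+\ell+2q+4$, with variables $y=(z,h_1,h_2,h_3,h_4)$. Its objective is $h_4$, and its equations are

$$\sum_kz_k=1,\qquad h_1+h_2=h_2+h_3=h_1+h_3=1.$$

They force $h_1=\frac12$. Write $\eta=1-2h_4$. For a sign vector $\sigma$, the vector $\sigma^+$ is binary and $\sigma^+z=(1+\sigma z)/2$ on $Y$. Therefore, on $Y$,

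$$\sigma z\ge0\iff\sigma^+z+h_1\ge1,\qquad\quad\sigma z\ge\eta\iff\sigma^+z+h_4\ge1.$$

Apply these equivalences to $\sigma$ and $-\sigma$. The equation $\sigma z=0$ becomes a pair of inequalities whose left-hand sides sum to $2$, so it is a condition. The statement $|\sigma z|\ge\eta$ becomes a disjunction of two conditions. We impose the following disjunctions.

- **(a)** For each row $j$: there is a $w\in\{\pm1\}^r$ with $\sigma^{j,w}z=0$.
- **(b)** For each clause of $\varphi$, with set of rows $J$, and each choice $(w^j)_{j\in J}$ of these rows that falsifies the clause: there is a $j\in J$ with $|\sigma^{j,w^j}z|\ge\eta$.

We claim that $\varphi$ is satisfiable if and only if one of these programs has optimal value less than $\frac12$.

Suppose that a feasible point has $h_4<\frac12$, so that $\eta>0$. By (a), we can choose rows $W_j$ with $\sigma^{j,W_j}z=0$ for all $j$. If the assignment defined by $W$ falsified a clause, the corresponding disjunction (b) would fail. So $\varphi$ is satisfiable.

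Conversely, write a satisfying assignment into the off-diagonal positions, filling unused positions arbitrarily. Take $W$, $T$ and $z$ from Lemma 9. Let $\eta\in(0,1]$ be the least value of $|\sigma^{j,w}z|$ over all $j$ and $w\ne W_j$. Set $h_1=h_2=h_3=\frac12$ and $h_4=(1-\eta)/2<\frac12$. Then (a) holds. Every falsifying choice has $w^j\ne W_j$ for some $j$, so (b) holds too. This proves the claim.

We have $m^2=(1+o(1))\nu$. There are $2^{rq}=2^{o(\nu)}$ programs, and each can be built in time $2^{\kappa r}\nu^{O(\kappa)}=2^{o(\nu)}$. By Lemma 7, an algorithm with running time $2^{(1-\varepsilon)m^2}|I|^{O(1)}$, where $0<\varepsilon<1$, would decide $\varphi$ in time $2^{(1-\varepsilon+o(1))\nu}$. Since $\varepsilon$ does not depend on $\kappa$, this contradicts SETH. ◀

For laminar families, the bound $2^m$ is polynomial as long as $m=O(\log n)$. For arbitrary families we obtain the following limit.

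▶ **Corollary 10.** *The problems of Theorem 2 are solvable in polynomial time when $m=O(\sqrt{\log n})$. If $f(n)/\sqrt{\log n}\to\infty$, then under SETH they are not solvable in polynomial time on the instances with $m\le f(n)$.*

**Proof.** The first statement is immediate. For the second, suppose that there is an algorithm with running time $O(|I|^d)$, where $d\ge1$. Given any instance, append $\lceil2^{m^2/(2d)}\rceil$ edges of type $0$ in series. This adds a constant to the objective and ensures $m\le f(n)$ for all large $m$. Bounded values of $m$ are handled by Lemma 4. We obtain running time $2^{m^2/2}|I|^{O(1)}$, contrary to Theorem 2. ◀

## 5 Proof of Theorem 3

Fix $p\ge3$ and divide the coordinates into $p$ classes. Let $A_p$ be the set of nonzero binary vectors with at most one $1$ in each class. In an instance over $A_p$, the sets of each class are pairwise disjoint. We complete each class to a partition by adding the set of remaining items, with a redundant bound, and discarding empty sets. This adds at most $p$ sets and affects none of the asymptotic estimates. It is therefore enough to prove the lower bounds over $A_p$.

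▶ **Lemma 11.** *Let $b\ge2$ be an integer and $D=b^{p-1}$. There are $O(b)$ auxiliary coordinates and a set $E\subseteq A_p$ supported on them with the following properties.*

1. *The equations $ay=1$, $a\in E$, have a unique solution in the auxiliary coordinates, and its entries lie in $[0,1]$.*
2. *For each further coordinate $k$ in class $p$ and each $i\in\{1,\dots,D\}$, there is an $a\in A_p$ such that these equations imply $ay-1=y_k-i/D$.*

**Proof.** Let $S$ consist of the numbers $jb^{-h}$ and $1-jb^{-h}$ for integers $0\le j\le b$ and $1\le h\le p-1$. For each $s\in S$ and each class $h$, create a coordinate $(s,h)$ in that class, with label $s$. Let $E$ contain the incidence vector of every set of at most three of these coordinates that lie in distinct classes and have labels summing to $1$. The point $y_{s,h}=s$ solves the equations.

Consider any solution. For distinct classes $h,h'$ and a third class $h''$, we have $y_{s,h}=1-y_{1-s,h''}=y_{s,h'}$. Call this common value $y_s$. Then $y_1=1$ and $y_{1-s}=1-y_s$. Whenever $s,s',s+s'\in S$, we also have

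$$y_s+y_{s'}=1-y_{1-s-s'}=y_{s+s'}.$$

It follows that $y_{jb^{-h}}=j\,y_{b^{-h}}$ for $0\le j\le b$. Taking $j=b$ and using induction on $h$ gives $y_{b^{-h}}=b^{-h}$. Hence $y_s=s$ for all $s\in S$.

For the second property, expand $1-i/D=\sum_{h=1}^{p-1}j_hb^{-h}$ in base $b$. Let $a$ have its ones in coordinate $k$ and in the coordinates $(j_hb^{-h},h)$. ◀

**Proof of Theorem 3.** At most $m^p$ nonzero binary vectors have at most $p$ ones. So Lemma 4 gives the upper bound $2^mm^{pm}/m!\le(2e)^mm^{(p-1)m}$.

*Statement 1.* Apply Lemma 11 with $b=\lceil m/\log m\rceil$, and place the other $m-O(b)$ coordinates in class $p$. Every choice of values from $\{1/D,2/D,\dots,1\}$ for these coordinates extends to a point of $V(A_p)$. Hence

$$|V(A_p)|\ge D^{m-O(b)}=m^{(p-1-o(1))m},$$

and Lemma 5 applies.

*Statement 2.* Let $\varphi$ be a formula as in the proof of Theorem 2. Set $b=\lceil\nu/\log^3\nu\rceil$, $D=b^{p-1}$ and $g=\lceil\log\nu\rceil$. Write $|w|$ for the coordinate sum of $w$, and choose $t$ so that

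$$\Omega=\{w\in\{0,\dots,D\}^g:|w|=t\}$$

is as large as possible. Then $(D+1)^{g-1}/g\le|\Omega|\le(D+1)^g$. In particular $t<gD$, and

$$s:=\lfloor\log|\Omega|\rfloor=(1+o(1))\,g\,(p-1)\log\nu.$$

Split the variables of $\varphi$ into $r=\lceil\nu/s\rceil$ groups of size at most $s$. For each group, fix a surjection from $\Omega$ onto its assignments.

The disjunctive program has the auxiliary coordinates and equations of Lemma 11, together with coordinates $y_{j,h}$ in class $p$ for $j\le r$ and $h\le g$. Its objective is $D\sum_{j,h}y_{j,h}$. For $w\in\{0,\dots,D\}^g$ with $|w|\le t$, say that group $j$ *exceeds* $w$ if

$$y_{j,h}\ge(w_h+1)/D\quad\text{for some }h\text{ with }w_h<D.$$

By Lemma 11, and since $t<gD$, this is a disjunction over $A_p$. We impose the following disjunctions.

- **(a)** For each $j$ and each $w$ with $|w|<t$: group $j$ exceeds $w$.
- **(b)** For each clause of $\varphi$, with set of groups $J$, and each choice $(w^j)_{j\in J}\in\Omega^J$ that falsifies the clause: some group $j\in J$ exceeds $w^j$.

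We claim that $\varphi$ is satisfiable if and only if the optimal value is at most $rt$.

Given a feasible $y$, let $v^j_h=\lfloor Dy_{j,h}\rfloor$. If $|v^j|\le t$, then group $j$ does not exceed $v^j$. So (a) forces $|v^j|\ge t$ for every $j$. If the objective is at most $rt$, all $v^j$ therefore lie in $\Omega$, and by (b) they encode a satisfying assignment.

Conversely, let $v^1,\dots,v^r\in\Omega$ encode a satisfying assignment, and set $y_{j,h}=v^j_h/D$. Group $j$ then exceeds every $w\ne v^j$ with $|w|\le t$. Hence (a) and (b) hold, and the objective equals $rt$. This proves the claim.

For fixed $p$ and $\kappa$, the program can be built in time $2^{O(\log^2\nu)}$. Its dimension is

$$m=rg+O(b)=(1+o(1))\frac{\nu}{(p-1)\log\nu},$$

so $(p-1)\,m\log m=(1+o(1))\nu$. By Lemma 7, an algorithm with running time $m^{(p-1-\varepsilon)m}|I|^{O(1)}$, where $0<\varepsilon<1$, would decide $\varphi$ in time $2^{(1-\varepsilon/(p-1)+o(1))\nu}$ for every $\kappa$. This contradicts SETH. ◀

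## 6 Concluding Remarks

Our upper bounds allow lower bounds on the deviations, while our hard instances use none. The growth from $2^m$ to $2^{(1-o(1))m^2}$ is thus caused by crossing alone. For arbitrary families, the bounds $\lambda_k$ change the worst-case number of nominal problems by a factor of at most $2^{O(m)}$. Lemmas 4 and 5 identify this number exactly when $\lambda=0$, and we do not have an exact expression for general $\lambda$.

The lower bounds concern exact solution. The gap in Lemma 7 is very small, so it does not imply hardness of approximation within a constant factor. The reduction also uses the graph to express disjunctions, and it does not cover the selection problem used as an example in [14]. Whether the exponent $m^2$, with constant one, is necessary for that problem is left open.
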